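\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Optimal Mistake Bounds for Interactive Learning\\ from Examples Sorted by Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In interactive learning, a teacher arranges the training examples from easy to difficult. We determine, up to a constant factor, how many mistakes are needed to learn a linear classifier in $\R^n$ from such a list, when the learner may inspect the unlabeled list in advance. If the examples are sorted by margin and the largest margin is at most $\rho$ times the smallest, the answer is $\Theta(n\log(2+\frac{\log\rho}{n}))$, as opposed to $\Theta(n\log 2\rho)$ for an unsorted list. In particular, $O(n)$ mistakes suffice even for exponentially small margins. In the setting of Vembu and Zilles, whose perceptron bound is at least linear in the inverse margin, the dependence becomes doubly logarithmic. The learner uses only the order of the examples and needs no margin values. We also prove matching upper and lower bounds for lists that are approximately sorted and contain corrupted examples.
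\end{abstract}

\section{Introduction}
We study binary classification with a teacher who presents easy examples before difficult ones, as in curriculum learning \cite{Bengio}. Vembu and Zilles \cite{VZ} proposed to obtain such an order from multiple noisy labels: annotators tend to agree far from the decision boundary, so sorting by disagreement is a proxy for sorting by margin. Their main theorem bounds the number of mistakes of the perceptron on the sorted training set. The bound involves the spread of the perceptron's own mistakes over $K$ regions, where $K$ is about the inverse margin, and we will see that it is never below $K-1$. Its proof does not exploit the order. This leaves open how much the order is worth.

In this work, we answer that question. Since the training set has to be sorted before learning begins, we let the learner see the sorted list without its labels. We do not give it any margin values, because the relation between disagreement and margin is typically unknown. We show that very few labelings are compatible with a given order. The resulting mistake bound is $O(n\log(2+\frac{\log K}{n}))$, for arbitrary examples in $\R^n$ and regardless of their number. Our learner is a majority vote, not a perceptron. Some such change is necessary, as we show that every learner that reads the examples one at a time needs a number of mistakes at least logarithmic in $K$.

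Earlier bounds for arbitrary orders are of three kinds. The perceptron makes $O(K^2)$ mistakes \cite{Novikoff}, with refinements in terms of margin losses \cite{FS,MR}. Halving and cutting-plane methods make $O(n\log K)$ and $O(n\log nK)$ mistakes, respectively \cite{Littlestone,MT}. If the $T$ unlabeled examples are known in advance, which is the transductive online model \cite{BKM,HMS}, Halving makes $O(n\log T)$ mistakes. On the benefit of an order, Weinshall and Amir \cite{WA} relate the difficulty of an example to the progress of stochastic gradient descent. Diakonikolas \emph{et al.} \cite{DKTZ} obtain $O(n\log\log T)$ mistakes for uniformly random points on the sphere, when the learner chooses the order adaptively.

The closest work that exploits the order of the true margins is by Kane \emph{et al.} \cite{KLMZ}. They use the same ratio $\rho$ as we do, and recover all labels with $\tilde O(n\log\rho\log T)$ label and comparison queries. Their learner infers labels with certainty and pays for queries, whereas ours guesses and pays for mistakes. We are not aware of an earlier mistake bound for arbitrary sorted data that is independent of $T$ and sublogarithmic in $\rho$.

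\subsection{Problem Definition and Notation}
The learner first receives $x_1,\dots,x_T\in\R^n$. In round $t$ it predicts a label for $x_t$ and then observes $y_t\in\{\pm1\}$. We write $\varepsilon$ for its number of mistakes. For $1\le\kappa\le\rho$, the labeled sequence is \emph{$(\kappa,\rho)$-sorted} if there is a vector $u$ whose margins $\gamma_t=y_t\ip{u}{x_t}$ are positive and satisfy
\[
\gamma_{t'}\le\kappa\gamma_t\quad\text{for all }t<t',\qquad\qquad \max_t\gamma_t\le\rho\min_t\gamma_t\ .
\]
The sequence is \emph{exactly sorted} if $\kappa=1$, while $\kappa=\rho$ allows every order. With $R=\max_t\|x_t\|$ and $\gamma=\min_t\gamma_t$, the second condition always holds for $\rho=R\|u\|/\gamma$.

Logarithms are in base 2. A \emph{body} is a compact convex set $A=-A$ with nonempty interior. Its polar is $A^\circ=\{w:|\ip{w}{a}|\le1\text{ for all }a\in A\}$, and we put $V(A)=\log\vol(A)$. We write $A\vee B=\conv(A\cup B)$.

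\section{Learning from Sorted Examples}
\label{sec:method}
Our learner runs the Halving algorithm \cite{Littlestone,LW} with a prior $\pi$ on weight vectors. In round $t$, it predicts a label $y$ that maximizes
\begin{equation}
\label{eq:vote}
\pi\big(\{w:\ y\ip{w}{x_t}>0\ \text{ and }\ y_{t'}\ip{w}{x_{t'}}>0\text{ for all }t'<t\}\big)\ .
\end{equation}
Priors that depend on the unlabeled data have been used before, for instance in sequential regression \cite{QRZ}. What is new here is a prior built from the order. We assume that the examples span $\R^n$. Otherwise, the construction is carried out in their span, with $n$ replaced by its dimension.

If the margins were known, we could rescale every example to have margin about one, form the symmetric convex hull $D$ of the rescaled examples, and use the uniform distribution on $2D^\circ$. Instead, we guess a large subset of $D$. To do so we must guess where in the list the margin drops below each power of two. Naming a position costs $\log T$ bits, so we guess only how much volume the examples after that position contribute.

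Let $B_t=\conv\{\pm x_t,\dots,\pm x_T\}$ and $B_{T+1}=\{0\}$. Let $\tilde V$ be any fixed function on bodies with $|\tilde V-V|\le1/4$. Outside the Appendix, we take $\tilde V=V$. Given a power of two $L$, put
\[
s=\min(n,L),\qquad H=s\log(2L/s)\ .
\]
The following procedure, \textsc{Guess}$(L)$, returns a random body $G$.
\begin{enumerate}
\item Set $G=B_1$, and draw a uniformly random $s$-element set $S\subseteq\{0,\dots,L-1\}$.
\item For $\Gamma=L,L/2,\dots,1$, run the following \emph{phase}.
\begin{enumerate}
\item Cut $\{0,\dots,L-1\}$ into blocks of $\Gamma$ consecutive integers. Let $S_\Gamma$ consist of the least element of $S$ in each block that meets $S$. Put $m=|S_\Gamma|$ and $\eta=n\Gamma/m\ge1$.
\item Draw $j_1,\dots,j_{3m}$ independently and uniformly from $S_\Gamma$. Independently, draw $(k_1,\dots,k_{3m})$ uniformly from the nonnegative integer vectors with sum at most $80m$.
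\item For $r=1,\dots,3m$, find the largest $t\in\{1,\dots,T+1\}$ with
\begin{equation}
\label{eq:test}
\tilde V(G\vee2^{j_r}B_t)\ge\tilde V(G)+k_r\eta\ ,
\end{equation}
and replace $G$ by $G\vee2^{j_r}B_t$. If there is no such $t$, leave $G$ unchanged.
\end{enumerate}
\end{enumerate}
To draw $w$ from $\pi$, choose an integer $p\ge0$ with probability $1/((p+1)(p+2))$, let $G$ be the output of \textsc{Guess}$(2^p)$, and draw $w$ uniformly from $2G^\circ$. The measure $\pi$ is determined by the unlabeled list, so the learner \eqref{eq:vote} is deterministic and has no parameters.

\section{Mistake Bound Analysis}
We begin with the result to be improved. We state it for a unit vector $u$, and read its equal regions as slabs of equal width that are visited starting from the farthest one, as in the original proof.

\begin{theorem}[Vembu and Zilles \cite{VZ}]
\label{thm:vz}
Let $\|u\|=1$, $\|x_t\|\le R$, $0<\hat\gamma<R$ and $K=\lceil R/\hat\gamma\rceil-1$. Suppose that the examples are listed region by region for $k=K,\dots,1$, and that those in region $k$ satisfy $k\hat\gamma\le y_t\ip{u}{x_t}\le(k+1)\hat\gamma$. Let $\varepsilon_1,\dots,\varepsilon_K$ count the perceptron's mistakes in the regions, and let $\varepsilon_s$ be their standard deviation. Then
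\begin{equation}
\label{eq:vz}
\sum_k\varepsilon_k\le\left(\frac{R+\sqrt{R^2+\varepsilon_sK(K+1)^2\sqrt{K-1}\,\hat\gamma^2}}{\hat\gamma(K+1)}\right)^2 .
\end{equation}
\end{theorem}

Our main theorem is the following.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that, on every $(\kappa,\rho)$-sorted sequence in $\R^n$, the number of mistakes of the learner of Section~\ref{sec:method} satisfies
\begin{equation}
\label{eq:main}
\varepsilon\le n\log\kappa+C\,n\log\Big(2+\frac{\log\rho}{n}\Big)\ .
\end{equation}
The same expression bounds the logarithm of the number of labelings that make a given list $x_1,\dots,x_T$ a $(\kappa,\rho)$-sorted sequence.
\end{theorem}

The proof uses two known volume inequalities and two further lemmas.

\begin{lemma}
\label{lem:known}
\emph{(i) (Pl\"unnecke--Ruzsa inequality \cite{Ruzsa}; see \cite[Eq.~(14)]{FMZ}.)} Bodies $A,A_1,\dots,A_m$ in $\R^n$ satisfy
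\[
\vol(A)^{m-1}\vol(A_1+\dots+A_m)\le\prod_{i=1}^m\vol(A+A_i)\ .
\]
\emph{(ii) (Blaschke--Santal\'o and Bourgain--Milman inequalities, with Kuperberg's constant \cite[Theorem~1.1 and Corollary~1.6]{Kuperberg}.)} If $\omega_n$ is the volume of the Euclidean unit ball, then every body $A$ in $\R^n$ satisfies $2^{-n}\omega_n^2\le\vol(A)\vol(A^\circ)\le\omega_n^2$.
\end{lemma}

\begin{lemma}
\label{lem:subadd}
Let $G$ be a body and let $A_1,\dots,A_m$ be symmetric compact convex sets in $\R^n$, where $1\le m\le n$. Then
\[
V(G\vee A_1\vee\dots\vee A_m)-V(G)\le5n+\sum_{i=1}^m\big(V(G\vee A_i)-V(G)\big)\ .
\]
\end{lemma}
\begin{proof}
Put $G_i=G\vee A_i$. Each point of $G_1\vee\dots\vee G_m$ lies in $\sum_i\lambda_iG_i$ for some $\lambda_i\ge0$ with sum one. It therefore lies in $\sum_i(a_i/m)G_i$, where the $a_i=\lfloor m\lambda_i\rfloor+1$ are positive integers with sum at most $2m$. There are $\binom{2m}{m}\le4^m$ such integer vectors. For each of them, $G+(a_i/m)G_i\subseteq(1+a_i/m)G_i$, so Lemma~\ref{lem:known}(i) gives
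\[
\frac{\vol\big(\sum_i(a_i/m)G_i\big)}{\vol(G)}\le\prod_i\Big(1+\frac{a_i}{m}\Big)^n\frac{\vol(G_i)}{\vol(G)}\le e^{2n}\prod_i\frac{\vol(G_i)}{\vol(G)}\ .
\]
Sum over the integer vectors and use $4^me^{2n}\le2^{5n}$.
\end{proof}

The next lemma is the core of the argument. The contraction step in its proof follows the pattern of the greedy analysis for submodular functions \cite{NWF}, with Lemma~\ref{lem:subadd} in place of submodularity.

\begin{lemma}
\label{lem:guess}
Let $x_1,\dots,x_T$ span $\R^n$, let $f:\{1,\dots,T\}\to\{0,\dots,L-1\}$ be nondecreasing, and let $D=\conv\{\pm2^{f(t)}x_t:1\le t\le T\}$. With probability at least $2^{-62H}$, the output of \textsc{Guess}$(L)$ satisfies
\begin{equation}
\label{eq:good}
G\subseteq D\qquad\text{and}\qquad V(D)-V(G)\le20n+2H\ .
\end{equation}
\end{lemma}
\begin{proof}
For $0\le j<L$, let $t_j$ be the first $t$ with $f(t)\ge j$, or $T+1$ if there is none, and put $D_j=2^jB_{t_j}$. Then $D_j\subseteq D$ and $\pm2^{f(t)}x_t\in D_{f(t)}$. Let $D_S=B_1\vee\bigvee_{j\in S}D_j\subseteq D$.

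We first choose $S$. By Carath\'eodory's theorem applied to the facets of $D$, each point of $D$ lies in the convex hull of the origin and at most $n$ of the points $\pm2^{f(t)}x_t$. Hence the sets $D_S$ with $|S|=s$ cover $D$. Their number is $\binom Ls\le(eL/s)^s\le2^{2H}$, so one of them has
\begin{equation}
\label{eq:S}
V(D)-V(D_S)\le2H\ .
\end{equation}
The procedure draws this $S$ with probability at least $2^{-2H}$. We condition on this event and write $\Delta=V(D_S)-V(G)$ for the current body $G$.

\medskip\noindent\emph{Claim.} If a phase starts with $G\subseteq D_S$ and $\Delta\le40n\Gamma$, then with conditional probability at least $2^{-20m}$ it ends with $G\subseteq D_S$ and $\Delta\le20n\Gamma$.

\medskip
To prove the claim, consider any body $G$ with $B_1\subseteq G\subseteq D_S$, and put $g_j=V(G\vee D_j)-V(G)$. For every $j'\in S$ there is a $j\in S_\Gamma$ with $j\le j'<j+\Gamma$. Since $t_j\le t_{j'}$, we have $D_{j'}\subseteq2^{\Gamma-1}D_j$. Thus $D_S\subseteq2^{\Gamma-1}\big(G\vee\bigvee_{j\in S_\Gamma}D_j\big)$, and Lemma~\ref{lem:subadd} yields
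\begin{equation}
\label{eq:gains}
\Delta\le n(\Gamma-1)+5n+\sum_{j\in S_\Gamma}g_j\le5n\Gamma+\sum_{j\in S_\Gamma}g_j\ .
\end{equation}

Now consider a \emph{guided} run of the phase. It uses the same random $j_1,\dots,j_{3m}$, but in step $r$, with $j=j_r$, it replaces $k_r$ by
\[
k_r^*=\max\Big\{0,\ \Big\lfloor\big(\tilde V(G\vee D_j)-\tilde V(G)\big)/\eta\Big\rfloor\Big\}\ .
\]
Let $G'$ be the body after this step. If $k_r^*=0$, then $t=T+1$ satisfies \eqref{eq:test}, and $G'=G$. If $k_r^*\ge1$, then $t_j$ satisfies \eqref{eq:test}. The chosen index is then at least $t_j$, and so $G'\subseteq G\vee D_j\subseteq D_S$. In both cases, $V(G')-V(G)\ge k_r^*\eta-1/2$ and $k_r^*\eta\ge g_j-1/2-\eta$. Because $\eta\ge1$ and $G'\supseteq G$, it follows that
\begin{equation}
\label{eq:step}
V(G')-V(G)\ge g_j-2\eta\qquad\text{and}\qquad V(G')-V(G)\ge k_r^*\eta/2\ .
\end{equation}
The guided run stays inside $D_S$, so $\Delta\ge0$ throughout. The second inequality in \eqref{eq:step} therefore gives $\sum_rk_r^*\le80n\Gamma/\eta=80m$. Averaging the first inequality over $j\in S_\Gamma$ and using \eqref{eq:gains}, we see that the value $\Delta'$ after the step satisfies
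\[
\mathbb E[\Delta'-7n\Gamma\mid j_1,\dots,j_{r-1}]\le\Big(1-\frac1m\Big)(\Delta-7n\Gamma)\ .
\]
After $3m$ steps, the expectation of $\Delta$ is at most $(7+33e^{-3})n\Gamma<10n\Gamma$. By Markov's inequality, the guided run ends with $\Delta\le20n\Gamma$ with probability at least $1/2$.

For every outcome of $j_1,\dots,j_{3m}$, the vector $(k_r^*)$ is one of the $\binom{83m}{3m}\le(83e/3)^{3m}\le2^{19m}$ equally likely values of $(k_r)$. When the two vectors agree, the actual run is the guided run. The phase thus succeeds with probability at least $2^{-19m-1}\ge2^{-20m}$, which proves the claim.

Initially $\Delta\le n(L-1)$, because $D\subseteq2^{L-1}B_1$. The conclusion of the claim for one phase is its hypothesis for the next. Since $m\le\min(s,L/\Gamma)$, the sum of $m$ over all phases is at most
\[
\sum_{i=0}^{\log L}\min(s,2^i)\le2s+s\big(\log L-\lfloor\log s\rfloor\big)\le2s+H\le3H\ .
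\]
With probability at least $2^{-2H}2^{-60H}$, the procedure therefore ends with $G\subseteq D_S$ and $\Delta\le20n$. Together with \eqref{eq:S}, this gives \eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The right-hand side of \eqref{eq:main} increases with $n$, and projecting $u$ onto the span of the examples preserves the margins. We may thus assume that the examples span $\R^n$. Let $L=2^p$, with $p\ge0$, be the least power of two that exceeds $\log\rho$. Then $L\le\max(1,2\log\rho)$, and considering the cases $L\le n$ and $L>n$ shows that
\begin{equation}
\label{eq:H}
H\le3n\log\Big(2+\frac{\log\rho}{n}\Big)\ .
\end{equation}
Also $H\ge\log(2L/s)+s-1\ge p+1$, so $\pi$ chooses this $p$ with probability at least $2^{-2H}$.

Scale $u$ so that $\max_t\gamma_t=1$. Put $M_t=\max_{t'\ge t}\gamma_{t'}$ and $f(t)=\lfloor\log(1/M_t)\rfloor$. The function $f$ is nondecreasing with values in $\{0,\dots,L-1\}$. Since $\gamma_t\le M_t\le\kappa\gamma_t$, we have
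\[
\gamma_t\le2^{-f(t)}<2\kappa\gamma_t\ .
\]
Let $D$ be as in Lemma~\ref{lem:guess}, and let $U=u+\frac1{2\kappa}D^\circ$. The left inequality says that $u\in D^\circ$. The right one implies that every $w\in U$ satisfies $y_t\ip{w}{x_t}\ge\gamma_t-2^{-f(t)}/(2\kappa)>0$ for all $t$. For every body $G\subseteq D$ we have $U\subseteq2D^\circ\subseteq2G^\circ$, and Lemma~\ref{lem:known}(ii) gives
\begin{equation}
\label{eq:mass}
\frac{\vol(U)}{\vol(2G^\circ)}=(4\kappa)^{-n}\frac{\vol(D^\circ)}{\vol(G^\circ)}\ge(8\kappa)^{-n}\frac{\vol(G)}{\vol(D)}\ .
\end{equation}
By Lemma~\ref{lem:guess},
\[
\pi(U)\ge2^{-2H}\cdot2^{-62H}\cdot(8\kappa)^{-n}2^{-20n-2H}=\kappa^{-n}2^{-23n-66H}\ .
\]
Each mistake at least halves the mass of the weight vectors that have classified all examples so far correctly, and these vectors always include $U$. Hence $\varepsilon\le n\log\kappa+23n+66H$, and \eqref{eq:H} gives \eqref{eq:main} with $C=221$. Finally, different labelings have disjoint sets $U$, and $\pi$ does not depend on the labels. This bounds the number of labelings.
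\end{proof}

Let us compare the two theorems. A sequence as in Theorem~\ref{thm:vz} is $(2,K+1)$-sorted, so Theorem~\ref{thm:main} gives
\[
\varepsilon=O\Big(n\log\Big(2+\frac{\log K}{n}\Big)\Big)\ .
\]
This is $O(n)$ for $K\le2^{O(n)}$, and it is doubly logarithmic in $K$ in general. In contrast, the right-hand side of \eqref{eq:vz} is at least $K-1$ whenever the perceptron errs at all. If the $\varepsilon_k$ are all equal, it is at least $\sum_k\varepsilon_k\ge K$. Otherwise, $K^2\varepsilon_s^2=\sum_{k<l}(\varepsilon_k-\varepsilon_l)^2\ge K-1$, and it is at least $\varepsilon_sK\sqrt{K-1}\ge K-1$.

When $n$ is large compared with $K$, the perceptron may still be the better learner. We can run both learners and follow whichever has made fewer mistakes so far. The smaller of the two counts grows at least once for every two mistakes of the combination. The combination therefore makes at most $2\min(\varepsilon,\sum_k\varepsilon_k)+1$ mistakes, and inherits every perceptron bound up to a constant factor.

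We next account for noise. Vembu and Zilles allow margin estimates $\hat\gamma_t$ with $\epsilon_{\gamma_u}\hat\gamma_t\le\gamma_t\le\hat\gamma_t/\epsilon_{\gamma_\ell}$. Sorting by such estimates gives $\kappa\le1/(\epsilon_{\gamma_u}\epsilon_{\gamma_\ell})$, so this noise is already covered by the additive term $n\log\kappa$. We can also allow examples whose labels and positions are arbitrary, at a constant cost for each.

\begin{theorem}
\label{thm:noise}
There is a deterministic learner without parameters that has the following guarantee. If deleting at most $N$ examples leaves a $(\kappa,\rho)$-sorted sequence, then its number of mistakes on the full sequence satisfies
\[
\varepsilon\le5N+3n\log\kappa+C'n\log\Big(2+\frac{\log\rho}{n}\Big)\ ,
\]
where $C'$ is an absolute constant.
\end{theorem}
\begin{proof}
Define a prior $\bar\pi$ as follows. Keep each index independently with probability $1/2$, and draw $w$ from the prior $\pi$ of the kept subsequence. Take $w=0$ if its span is trivial. The learner is Weighted Majority \cite{LW}: it starts from $\bar\pi$, predicts by a weighted vote of the signs of $\ip{w}{x_t}$, counting zero as positive, and halves the weight of every $w$ that errs.

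Let $I$ be the set of indices of the sorted subsequence. We may assume that $I\ne\emptyset$. Let $E$ be the span of these examples and $d=\dim E$. Define $L,H,f,D,U$ for this subsequence as in the previous proof, working in $E$.

With probability at least $2^{-N}$, the kept set $J$ is contained in $I$. Condition on this event, and let $D'\subseteq D$ be the convex hull of the origin and the points $\pm2^{f(t)}x_t$ with $t\in J$. By the Carath\'eodory argument in Lemma~\ref{lem:guess}, each point of $D$ belongs to $D'$ with probability at least $2^{-d}$. The ratio $\vol(D')/\vol(D)\in[0,1]$ thus has mean at least $2^{-d}$, so it is at least $2^{-d-1}$ with probability at least $2^{-d-1}$.

In that case the kept examples span $E$, and Lemma~\ref{lem:guess} applies to them and to the restriction of $f$. With probability at least $2^{-64H}$, including the choice of $p$, we obtain $G\subseteq D'\subseteq D$ with $V(D)-V(G)\le21d+1+2H$. By \eqref{eq:mass},
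\[
\bar\pi(U)\ge2^{-N-d-1-64H}(8\kappa)^{-d}2^{-21d-1-2H}\ge2^{-N}\kappa^{-d}2^{-27d-66H}\ .
\]
Every $w\in U$ errs at most $N$ times, and every mistake of the learner multiplies the total weight by at most $3/4$. Hence $(3/4)^\varepsilon\ge2^{-N}\bar\pi(U)$. The theorem follows from $1/\log(4/3)<5/2$, from \eqref{eq:H} in dimension $d$, and from $d\le n$.
\end{proof}

\section{Lower Bound Analysis}
We now show that Theorems~\ref{thm:main} and~\ref{thm:noise} are optimal in all their parameters.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $n\ge2$ and every learner, even one that is randomized and knows the parameters.
\begin{enumerate}
\item[(a)] For $1\le\kappa\le\rho$ and every integer $N\ge0$, some sequence as in Theorem~\ref{thm:noise} forces
\[
\mathbb E[\varepsilon]\ge c\Big(N+n\log\kappa+n\log\Big(2+\frac{\log\rho}{n}\Big)\Big)\ .
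\]
\item[(b)] For $\Lambda\ge1$, some exactly sorted sequence with $R\|u\|/\gamma\le\Lambda$ forces
\[
\mathbb E[\varepsilon]\ge c\min\Big\{\Lambda^2,\ n\log\Big(2+\frac{\log\Lambda}{n}\Big)\Big\}\ .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We give three fixed lists with random labels. A lower bound on the average over the labels holds for at least one labeling.

The first list is the standard basis $e_1,\dots,e_n$ followed by $N$ copies of $e_1$, all with independent uniform labels. Without the copies, it is $(1,1)$-sorted. It forces $(n+N)/2$ expected mistakes.

The second list is the usual binary search. Let $q=\lfloor n/2\rfloor$, let $h\ge1$ be an integer, and put $b=2^h$. Draw $\theta_1,\dots,\theta_q$ independently and uniformly from $\{0,\dots,b-1\}$, and put
\[
u=\sum_{i=1}^q\big((\theta_i+\tfrac12)e_{2i-1}+e_{2i}\big),\qquad z_{i,a}=e_{2i-1}-a\,e_{2i}\quad(1\le a<b)\ .
\]
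The label of $z_{i,a}$ is the sign of $\theta_i+\frac12-a$, and its margin lies in $[\frac12,b]$. For each $i$ in turn, and for $r=1,\dots,h$, list the $z_{i,a}$ for which $a$ is an odd multiple of $2^{h-r}$. The leading $r-1$ bits of $\theta_i$ determine all labels in the earlier groups for $i$, and all labels but one in group $r$. They also determine the position of the exception, whose label is given by the $r$th bit. The learner errs there with probability $1/2$. So this list, which has length $T=q(b-1)$ and is $(2b,2b)$-sorted, forces $qh/2$ expected mistakes.

The third list is obtained from the second by multiplying its $t$th example by $(2b)^{-t}$. As in the lower bounds of \cite{KLMZ}, the aim is to make all candidate targets induce the same order. The labels are unchanged, so the list still forces $qh/2$ expected mistakes. Now $\gamma_{t+1}\le(2b)^{-t}/2\le\gamma_t$, so it is exactly sorted. Moreover, $R\le1/2$, $\|u\|\le b\sqrt q$ and $\gamma\ge(2b)^{-T}/2$, whence
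\[
R\|u\|/\gamma\le b\sqrt q\,(2b)^T\le(2b)^{qb}\le2^{q4^h}\ .
\]

For (a), it suffices to force a constant fraction of each of the three terms separately. The first list does so for $N$, for the second term if $\kappa<8$, and for the third term if $\log\rho<16q$. If $\kappa\ge8$, use the second list with $h=\lfloor\log\kappa\rfloor-1\ge\frac13\log\kappa$. If $\log\rho\ge16q$, use the third list with
\[
h=\Big\lfloor\frac12\log\frac{\log\rho}{q}\Big\rfloor\ge\frac14\log\Big(2+\frac{\log\rho}{n}\Big)\ .
\]
For (b), if $\log\Lambda\ge16q$, use the third list in the same way with $\Lambda$ in place of $\rho$. Otherwise, use $\min(n,\lfloor\Lambda^2\rfloor)$ basis vectors with uniform labels.
\end{proof}

The perceptron makes at most $(R\|u\|/\gamma)^2$ mistakes \cite{Novikoff}. Its combination with our learner therefore matches (b) for all $n\ge2$ and $\Lambda\ge1$. Our last lower bound shows that access to the unlabeled list is essential.

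\begin{theorem}
\label{thm:stream}
Let $n\ge2$ and $\Lambda\ge20$, and put $h=\lfloor\log(\Lambda/20)/\log(8n)\rfloor$. For every learner that sees $x_t$ only in round $t$, some exactly sorted sequence with $R\|u\|/\gamma\le\Lambda$ forces $(n-1)h/2$ expected mistakes.
\end{theorem}
\begin{proof}
Assume $h\ge1$. Let $\delta=1/(8n)$ and $\beta=(n-1)/(n+1)$, and draw independent uniform signs $\sigma_{i,r}$. Put $u=e_n+\sum_{i<n}\sum_{r=1}^h\sigma_{i,r}\delta^re_i$. For $r=1,\dots,h$, and within each $r$ for $i=1,\dots,n-1$, present
\[
x=\beta^i\Big(e_i-\sum_{r'<r}\sigma_{i,r'}\delta^{r'}e_n\Big)\ .
\]
Then $\ip ux=\beta^i\delta^r(\sigma_{i,r}+\xi)$ with $|\xi|\le\delta/(1-\delta)\le1/n$. The label is $\sigma_{i,r}$, which is independent of everything seen so far, so each prediction is wrong with probability $1/2$.

Since $\delta\le e^{-2}\le\beta^{n-1}$, each value of $\beta^i\delta^r$ is at most $\beta$ times the preceding one. As $\beta(1+1/n)=1-1/n$, the sequence is exactly sorted. Finally, $R^2\le5/4$, $\|u\|^2\le5/4$ and $\gamma\ge e^{-2}\delta^h/2$, so $R\|u\|/\gamma\le20(8n)^h\le\Lambda$.
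\end{proof}

\section{Concluding Remarks}
Sorting a training set by margin lowers the optimal number of mistakes from $\Theta(n\log2\rho)$ to $\Theta(n\log(2+\frac{\log\rho}{n}))$. An order that is accurate up to a constant factor achieves the same rate, and each corrupted example costs a constant number of mistakes.

In the Appendix, we show that the bound of Theorem~\ref{thm:main} can be attained, up to a constant factor, in time polynomial in the input length and $\rho$. Whenever the perceptron errs and \eqref{eq:vz} is below the trivial bound $T$, we have $K\le T$, so this time is polynomial in the input length alone. Our constants and the degree of the polynomial are large, and we make no claim of practicality. We leave open whether time polynomial in the input length and $\log\rho$ suffices, and whether Theorem~\ref{thm:noise} has an efficient counterpart.

\section*{Appendix: Computing the Predictions}

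\begin{theorem}
There is a randomized learner that is given $\rho$ and rational examples, and runs in time polynomial in the input length and $\rho$. On every fixed $(\kappa,\rho)$-sorted sequence, it makes $O(n\log\kappa+n\log(2+\frac{\log\rho}{n}))$ mistakes with probability at least $1-2^{-n}$.
\end{theorem}

We use the algorithm of Dyer, Frieze and Kannan \cite{DFK} in the following form. The volume of a rational polytope, given as a convex hull or by inequalities, can be estimated within a factor $1+\alpha$, with failure probability $\delta$, in time polynomial in its encoding length, $1/\alpha$ and $\log(1/\delta)$. Linear programming supplies the membership oracle and detects polytopes of volume zero.

\subsubsection*{Sampling the prior.}
Express the examples in a basis of their span chosen from among them. The sequence remains $(\kappa,\rho)$-sorted. Let $d\le n$ be the dimension, and define $L,H,D,U$ in $\R^d$ as in the proof of Theorem~\ref{thm:main}. The learner knows $L$ and $H$. It runs \textsc{Guess}$(L)$ independently $Q=(n+1)\lceil2^{62H}\rceil$ times, obtaining $G_1,\dots,G_Q$. Since $H\le2L\le2+4\log\rho$, the number $Q$ is polynomial in $n$ and $\rho$.

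For any admissible $\tilde V$, Lemma~\ref{lem:guess} shows that some $G_i$ satisfies \eqref{eq:good}, except with probability $e^{-(n+1)}\le2^{-n-1}$. Let $\hat\pi$ be the average of the uniform distributions on the bodies $2G_i^\circ$. By \eqref{eq:mass}, we then have
\[
\hat\pi(U)\ge Q^{-1}\kappa^{-d}2^{-23d-2H}\ .
\]

\subsubsection*{Estimating the volumes.}
Each run takes at most $9H$ steps and examines $O(T)$ bodies per step. Every such body has the form $\conv\{\pm2^{g(t)}x_t\}$ with integers $0\le g(t)<L$, so it has polynomial encoding length. When a body first appears, we estimate $V$ to within $1/4$ and store the estimate as $\tilde V$. Equality of two bodies can be tested by linear programming.

For the analysis, imagine that the estimates for all these finitely many bodies are drawn in advance, and that inaccurate ones are replaced by exact values. This defines an admissible $\tilde V$ that is independent of the other random choices. The actual computation agrees with this idealized one unless one of the estimates it requests fails.

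\subsubsection*{Counting the mistakes.}
With $\hat\pi$ in place of $\pi$, each of the two masses in \eqref{eq:vote} is an average of $Q$ ratios of volumes of rational polytopes. We estimate both masses within a factor $\sqrt2$ and predict the label with the larger estimate. There are polynomially many volume estimates in total, so we can make the probability that any of them fails at most $2^{-n-1}$.

If none fails, the predicted label has at least half the mass of the other label. Each mistake then multiplies the surviving mass by at most $2/3$. Thus, with probability at least $1-2^{-n}$,
\[
\varepsilon\le\frac{\log Q+d\log\kappa+23d+2H}{\log(3/2)}\ .
\]
Since $\log Q=O(\log(n+1)+H)$, the theorem follows from \eqref{eq:H}. \qed

\end{document}
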